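\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.325in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{From One-Variable Calculus to the Hessian of the Greene--Wu Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a complete Riemannian manifold, the Greene--Wu (GW) convolution with uniform radial density is
\begin{align*}
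  \wh f^\mu(p) = \E_{v\sim\Sp_p}\left[\frac{1}{2\mu}\int_{-\mu}^{\mu} f(\Exp_p(tv))\,dt\right],
\end{align*}
where $\Sp_p$ is the unit tangent sphere. Wang, Huang and Li expressed its Hessian through a series of commutators of covariant derivatives. We give a short proof of their formula, in which an exchange of partial derivatives replaces the expansion of two double exponential maps. The proof gives the exact formula for analytic data, and the formula to every finite order for smooth data. An example shows that smoothness alone does not imply the exact formula. We also reprove their bound for gradient estimation, with the optimal constant.
\end{abstract}

\section{Introduction}

In Euclidean space, the Hessian of a convolution is the convolution of the Hessian. Over a Riemannian manifold, where one uses the Greene--Wu (GW) convolution \citep{gw73,gw79}, these two operations no longer commute. The main theorem of \citet[Theorem 3]{whl} computes the difference. It states that, for small $\mu$ and all unit vectors $u,v\in T_p\M$,
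\begin{align}
  D_{uu}\wt f_v^\mu(p)
  ={}& \frac{1}{2\mu}\int_{-\mu}^{\mu} D_{u_qu_q}f(q)\Big|_{q=\Exp_p(tv)}\,dt \nonumber\\
  &+\frac{1}{2\mu}\int_{-\mu}^{\mu}\left(\sum_{j=1}^\infty\frac{t^{2j}}{(2j)!}\nabla_u^2\nabla_v^{2j}f(p)
  -\sum_{j=1}^\infty\frac{t^{2j}}{(2j)!}\nabla_v^{2j}\nabla_u^2f(p)\right)dt,
  \tag{H}\label{eq:H}
\end{align}
where
\begin{enumerate}
  \item $\wt f_v^\mu$ is the convolution in the single direction $v$, whose average over $v$ is $\wh f^\mu$;
  \item $D_{uu}$ is the second derivative along the geodesic with velocity $u$;
  \item $u_q$ is the parallel transport of $u$ from $p$ to $q$.
\end{enumerate}
A lower bound for the smallest Hessian eigenvalue of $\wh f^\mu$ follows from it.

The existing proof compares a step along $u$ followed by a step along $v$ with the same steps in the opposite order. It expands four function values into double series and extracts a limit from their alternating sum. This raises a first question: \textit{can (\ref{eq:H}) be proved without comparing the two paths, and for which functions does it hold?} \textbf{(Q1)}

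We answer \textbf{(Q1)} by differentiating before expanding. The left side of (\ref{eq:H}) is the mean of a function $a(t)$ of one variable, and the first term on the right is the mean of a function $b(t)$. The product rule gives
\begin{align*}
  a^{(k)}(0)=\nabla_u^2\nabla_v^kf(p),\qquad b^{(k)}(0)=\nabla_v^k\nabla_u^2f(p).
\end{align*}
So (\ref{eq:H}) is Taylor's formula for $a-b$, averaged over $[-\mu,\mu]$.

This also settles the regularity that is needed. \citet{whl} ask only for smoothness, but their proof equates functions with their Taylor series, and so uses analyticity. We prove (\ref{eq:H}), with the same quantifiers, when the metric and $f$ are analytic near $p$. For smooth data we prove it to every finite order (Theorem \ref{thm:main}). The distinction cannot be avoided: for a smooth function on the hyperbolic plane, both (\ref{eq:H}) and the eigenvalue bound fail for all small $\mu$ (Proposition \ref{prop:counter}).

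The same paper bounds the bias of a spherical gradient estimator by $L_1n\alpha\mu/2$, where $n$ is the dimension, $L_1$ the smoothness constant and $\alpha\mu$ the step length. A second question is \textit{what does one-variable calculus give for this bound?} \textbf{(Q2)} The standard remainder argument, applied to one component at a time, replaces $n$ by a constant $c_n\le\sqrt n$. We show that $c_n$ is optimal in every dimension.

\subsection*{Related Works}

Formula (\ref{eq:H}) and the splitting of the GW convolution into directions are due to \citet{whl}. The only other proof of such a formula that we know is that of \citet[Lemma 2]{wang22}, who treats a different kernel by the same method and assumes analyticity explicitly. Both proofs use the double exponential map of \citet{gavrilov}; see \citet{pennec} and \citet{alkaabi} for later work on its expansion. Our only geometric tool, the rule (\ref{eq:rule}) below, is classical. It underlies those expansions too, as well as the expansions of mean values over small spheres \citep[e.g.,][]{gray}.

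Spherical gradient estimators were used by \citet{flaxman}. Our proof of the bias bound follows the Taylor remainder argument given for Gaussian sampling by \citet{nesterov} and, over manifolds, by \citet{li}. Our two examples are warped products, whose geometry is described by \citet{bishop}.

\section{Preliminaries and Conventions}

\subsection*{Preliminaries for Riemannian Geometry}

Throughout, $(\M,g)$ is a complete smooth Riemannian manifold of dimension $n$, with Levi-Civita connection $\nabla$. For a covariant tensor field $T$, the new argument of $\nabla T$ is written first: $\nabla T(X,\dots)=(\nabla_XT)(\dots)$.

If $W_1,\dots,W_m$ are parallel along a geodesic $\sigma$, then
\begin{align}
  \frac{d^k}{dt^k}\,T(W_1,\dots,W_m)=\nabla^kT(\underbrace{\dot\sigma,\dots,\dot\sigma}_{k},W_1,\dots,W_m). \label{eq:rule}
\end{align}
For $k=1$ this is the product rule, since $\nabla_{\dot\sigma}W_i=0$. Since $\dot\sigma$ is parallel too, the case $k=1$ can be iterated.

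We also use the standard fact that solutions of a smooth (resp.\ analytic) ordinary differential equation are jointly smooth (resp.\ analytic) in time and initial data. It applies to geodesics and to parallel fields along them.

\subsection*{Notations and Conventions}

\begin{itemize}
  \item $\Sp_p(\alpha)$ is the sphere of radius $\alpha$ about $0$ in $T_p\M$, and $\Sp_p=\Sp_p(1)$. Expectations over spheres use the uniform probability measure.
  \item $\inj(p)$ is the injectivity radius at $p$. If $d(p,q)<\inj(p)$ and $v\in T_p\M$, then $v_q$ is the parallel transport of $v$ along the minimizing geodesic to $q$.
  \item $D_{uu}f(p)=\frac{d^2}{ds^2}f(\Exp_p(su))\big|_{s=0}$, which equals $\nabla^2f(u,u)$ by (\ref{eq:rule}). Its minimum over $u\in\Sp_p$ is $\lambda_{\min}(H_{p,f})$, the smallest eigenvalue of the Hessian.
  \item $\nabla_u^i\nabla_v^kf(p)=\nabla^{i+k}f(u,\dots,u,v,\dots,v)$, with $i$ copies of $u$ and $k$ copies of $v$. By (\ref{eq:rule}) this agrees with the usage of \citet{whl}, who extend $v$ by parallel transport before differentiating along $u$.
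\end{itemize}

\section{The Greene--Wu Convolution}

Fix $p\in\M$ and a smooth function $f$. For $v\in\Sp_p$ and $q$ near $p$, let
\begin{align*}
  \wt f_v^\mu(q)=\frac{1}{2\mu}\int_{-\mu}^{\mu}f(\Exp_q(tv_q))\,dt .
\end{align*}
The isometry $v\mapsto v_q$ carries the uniform measure on $\Sp_p$ to that on $\Sp_q$. Hence
\begin{align}
  \wh f^\mu=\E_{v\sim\Sp_p}\big[\wt f_v^\mu\big]\qquad\text{near }p. \label{eq:avg}
\end{align}

\subsection{Second Order Properties of the GW Convolution}

\begin{theorem}\label{thm:main}
Let $f$ be a smooth function on $\M$ and let $p\in\M$.
\begin{enumerate}
  \item If $g$ and $f$ are analytic near $p$, there is $\mu_0>0$ such that, for all $\mu\in(0,\mu_0)$ and all $u,v\in\Sp_p$, both series in (\ref{eq:H}) converge uniformly on $[-\mu,\mu]$ and (\ref{eq:H}) holds.
  \item Without analyticity, for every $N\ge0$, formula (\ref{eq:H}) with both sums stopped at $j=N$ holds up to an error $O(\mu^{2N+2})$ as $\mu\to0$, uniformly in $u,v\in\Sp_p$.
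\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V(s)$ be the parallel field along $s\mapsto\Exp_p(su)$ with $V(0)=v$, and let $U(t)$ be the parallel field along $t\mapsto\Exp_p(tv)$ with $U(0)=u$. Put
\begin{align*}
  F(s,t)=f\big(\Exp_{\Exp_p(su)}(tV(s))\big),\qquad
  a(t)=\partial_s^2F(0,t),\qquad
  b(t)=\nabla^2f(U(t),U(t)).
\end{align*}
Let $\mu<\inj(p)$. Since $F$ is smooth, we may differentiate under the integral sign, so the left side of (\ref{eq:H}) is the mean of $a$ over $[-\mu,\mu]$. The first term on the right is the mean of $b$.

By (\ref{eq:rule}) we have $\partial_t^kF(s,0)=\nabla^kf(V(s),\dots,V(s))$. Exchanging $\partial_t^k$ with $\partial_s^2$, and applying (\ref{eq:rule}) to the tensors $\nabla^kf$ and $\nabla^2f$, we get
\begin{align}
  a^{(k)}(0)=\frac{d^2}{ds^2}\Big|_{s=0}\nabla^kf(V(s),\dots,V(s))=\nabla_u^2\nabla_v^kf(p),
  \qquad b^{(k)}(0)=\nabla_v^k\nabla_u^2f(p). \label{eq:jets}
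\end{align}
Now average the Taylor expansion of $a-b$ over $[-\mu,\mu]$. The constant term is zero, the odd powers have mean zero, and by (\ref{eq:jets}) the even powers are those in (\ref{eq:H}).

It remains to say in which sense the expansion holds. In item 1, $a$ and $b$ are analytic in $(t,u,v)$ near the compact set $\{0\}\times\Sp_p\times\Sp_p$. Covering this set by finitely many polydiscs of convergence gives one $\mu_0\in(0,\inj(p))$ such that $a$ and $b$ equal their Taylor series in $t$ for $|t|<\mu_0$ and all $u,v\in\Sp_p$. In item 2, stop the expansion at degree $2N+1$. The remainder is at most $Ct^{2N+2}/(2N+2)!$ for $|t|\le1$, where $C$ is the maximum of $|(a-b)^{(2N+2)}|$ over $[-1,1]\times\Sp_p\times\Sp_p$.
\end{proof}

The eigenvalue bound of \citet[Corollary 1]{whl} follows as in their paper. Write $R_\mu(u,v)$ for the second line of (\ref{eq:H}).

\begin{corollary}\label{cor}
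If $g$ and $f$ are analytic near $p$, then for all $\mu\in(0,\mu_0)$,
\begin{align}
  \lambda_{\min}\big(H_{p,\wh f^\mu}\big)\ge
  \frac{1}{2\mu}\E_{v\sim\Sp_p}\left[\int_{-\mu}^{\mu}\lambda_{\min}\big(H_{\Exp_p(tv),f}\big)\,dt\right]
  +\min_{u\in\Sp_p}\E_{v\sim\Sp_p}\big[R_\mu(u,v)\big]. \label{eq:eig}
\end{align}
For smooth data, (\ref{eq:eig}) holds up to $O(\mu^{2N+2})$ when the sums are stopped at $j=N$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $u_q$ is a unit vector, $D_{u_qu_q}f(q)\ge\lambda_{\min}(H_{q,f})$. Insert this in Theorem \ref{thm:main}, average over $v$ using (\ref{eq:avg}), and minimize over $u$.
\end{proof}

\subsubsection*{Previous Proofs of the Hessian Formula}

Write $\Exp_p(x,y)=\Exp_{\Exp_p(x)}(y_{\Exp_p(x)})$ for the double exponential map. The proofs of \citet{whl} and \citet{wang22} pass to second differences and introduce a quantity of the form
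\begin{align*}
  f(\Exp_p(\tau u,tv))+f(\Exp_p(-\tau u,tv))-f(\Exp_p(tv,\tau u))-f(\Exp_p(tv,-\tau u)).
\end{align*}
They expand $f$ about a moving base point, and expand each coefficient again about $p$. They then combine the four resulting double series, divide by $\tau^2$, and let $\tau\to0$. The last step needs control of a remainder summed over infinitely many coefficients.

None of these steps occurs above. The reversed path is not needed, because (\ref{eq:rule}) applies directly to the Hessian tensor. The forward path enters only through the definition of $\wt f_v^\mu$, and is never expanded in two variables. Each coefficient is given by the finite identity (\ref{eq:jets}), so no limit is passed through a series. This is also why the same proof covers smooth data.

\subsection{The Role of Analyticity}

This subsection is not needed for the proof. It shows that the hypothesis in item 1 of Theorem \ref{thm:main} cannot be dropped.

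\begin{remark}
The proof identifies all smooth cases in which (\ref{eq:H}) is exact. Fix $u,v$, and suppose that both series converge for $|t|<\mu_0\le\inj(p)$. By (\ref{eq:jets}), formula (\ref{eq:H}) says that $a-b$ and its even Taylor series have the same integral over $[-\mu,\mu]$. Differentiating in $\mu$ shows that this holds for all $\mu<\mu_0$ if and only if the even part of $a-b$ equals its Taylor series on $(-\mu_0,\mu_0)$.
\end{remark}

For a smooth even function $w\ge w(0)=1$, let $\M_w$ be $\R\times\R^{n-1}$ with coordinates $(y,x)$ and metric $dy^2+w(y)^2|dx|^2$. It is complete, since this metric dominates the Euclidean one. Its nonzero Christoffel symbols are $\Gamma^y_{ii}=-ww'$ and $\Gamma^i_{yi}=\Gamma^i_{iy}=w'/w$, where $i$ indexes the $x$-coordinates. So a function $f=\phi(y)$ has Hessian
\begin{align}
  \nabla^2f=\phi''\,dy^2+\frac{\phi'w'}{w}\cdot w^2|dx|^2, \label{eq:warp}
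\end{align}
with eigenvalues $\phi''$ and $\phi'w'/w$.

\begin{proposition}\label{prop:counter}
There are a smooth function $f$ on the hyperbolic plane and a point $p$ such that both series in (\ref{eq:H}) vanish identically, while (\ref{eq:H}) and (\ref{eq:eig}) fail for every $\mu\in(0,4/5)$.
\end{proposition}

\begin{proof}
The hyperbolic plane is $\M_w$ with $n=2$ and $w=\cosh$. Take $p=(0,0)$, $u=\partial_x$ and $f=\phi(y)=e^{-1/y^2}$, with $\phi(0)=0$. All derivatives of $f$ vanish at $p$, and so do both series.

The Christoffel symbols vanish on $\{y=0\}$. Hence $\Exp_p(su)=(0,s)$, and parallel transport along this geodesic is the differential of the translation $x\mapsto x+s$. This translation is an isometry preserving $f$, so $F(s,t)$ does not depend on $s$. Thus the left side of (\ref{eq:H}) is zero for every $v$, and by (\ref{eq:avg}) the left side of (\ref{eq:eig}) is at most zero.

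By (\ref{eq:warp}), the Hessian of $f$ has eigenvalues $(4-6y^2)y^{-6}\phi(y)$ and $2y^{-3}\phi(y)\tanh y$. Both are positive for $0<|y|\le4/5$, and both vanish at $y=0$. Along $\Exp_p(tv)$ we have $|y|\le|t|$, and if $v\ne\pm u$ then $y\neq0$ for small $t\ne0$. So the right side of (\ref{eq:H}) is positive for all $v\ne\pm u$, and the right side of (\ref{eq:eig}) is positive as well.
\end{proof}

\section{Estimating Gradient over Riemannian Manifolds}

We turn to \textbf{(Q2)}, for which no convolution is needed.

\begin{definition}
A $C^1$ function $f$ is geodesically $L_1$-smooth near $p$, with radius $r\in(0,\inj(p)]$, if
\begin{align*}
  \big\|(\grad f|_p)_q-\grad f|_q\big\|\le L_1\,d(p,q)\qquad\text{whenever }d(p,q)<r.
\end{align*}
It is geodesically $L_1$-smooth over $\M$ if this holds at every $p$, with a radius that may depend on $p$.
\end{definition}

Let $\theta$ be uniform on the unit sphere of $\R^n$. By symmetry, $\E[\theta]=0$ and $\E[\theta\theta^\top]=I/n$. Put $c_n=n\,\E|\theta_1|$. The Cauchy--Schwarz inequality gives $c_n\le\sqrt n$.

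\begin{theorem}\label{thm:grad}
Let $\alpha,\mu>0$. Let $f$ be geodesically $L_1$-smooth, either over $\M$ or near $p$ with radius at least $\alpha\mu$. Then
\begin{align}
  \left\|\grad f|_p-\frac{n}{\mu\alpha^2}\E_{v\sim\Sp_p(\alpha)}\big[f(\Exp_p(\mu v))\,v\big]\right\|\le\frac{c_nL_1\alpha\mu}{2}. \label{eq:bias}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Write $v=\alpha\theta$, $h=\alpha\mu$, $\gamma(t)=\Exp_p(t\theta)$ and $\varphi=f\circ\gamma$. We claim that
\begin{align*}
  |\varphi'(t)-\varphi'(0)|\le L_1t\qquad\text{for }0\le t<h.
\end{align*}
Under the local hypothesis this is immediate, since $\varphi'=\langle\grad f,\dot\gamma\rangle$ and $\dot\gamma$ is a parallel unit field. Under the global one, suppose that it holds on $[0,\tau]$. Smoothness near $\gamma(\tau)$ gives $|\varphi'(t)-\varphi'(\tau)|\le L_1(t-\tau)$ for $t$ slightly above $\tau$, so it holds beyond $\tau$. As $\varphi'$ is continuous, it holds for all $t\ge0$.

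Integrating gives $f(\Exp_p(h\theta))=f(p)+h\langle\grad f|_p,\theta\rangle+\rho(\theta)$ with $|\rho(\theta)|\le L_1h^2/2$. Multiplying by $n\theta/h$ and averaging shows that the vector in (\ref{eq:bias}) is $-\frac nh\E[\rho(\theta)\theta]$. Its inner product with any unit vector $e$ is at most $\frac{nL_1h}{2}\E|\langle\theta,e\rangle|=c_nL_1h/2$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For any $n\ge1$ and $L_1,\alpha,\mu>0$, no constant smaller than $c_n$ makes (\ref{eq:bias}) valid for all complete $\M$ and all $f$ that are geodesically $L_1$-smooth over $\M$.
\end{proposition}

\begin{proof}
For $\epsilon>0$, take $\M_w$, $p=(0,0)$ and $f=\phi(y)$, where
\begin{align*}
  w(y)=\sqrt{1+y^2/\epsilon^2},\qquad \phi(y)=L_1\int_0^y\sqrt{z^2+\epsilon^2}\,dz .
\end{align*}
By (\ref{eq:warp}), $\nabla^2f=L_1y(y^2+\epsilon^2)^{-1/2}g$, which has operator norm at most $L_1$. Integrating (\ref{eq:rule}) with $T=df$ and $k=1$ shows that $f$ is geodesically $L_1$-smooth over $\M$. As $\epsilon\to0$, we have $\|\grad f|_p\|=L_1\epsilon\to0$, and $\phi(y)\to L_1y|y|/2$ uniformly on bounded sets.

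Let $(y(t),x(t))=\Exp_p(t\theta)$, where $\theta\in\Sp_p$ and $\theta_1=\dot y(0)\ne0$. The vector $w^2\dot x$ is constant along a geodesic, so
\begin{align*}
  \dot y^2=1-\frac{1-\theta_1^2}{w(y)^2}\in[\theta_1^2,1].
\end{align*}
Thus $\dot y$ keeps its sign and $|y(t)|\ge|\theta_1|t$. For each $t>0$, letting $\epsilon\to0$ gives $w(y(t))\to\infty$ and $\dot y(t)\to\sgn(\theta_1)$. With $h=\alpha\mu$, bounded convergence gives first $y(h)\to h\,\sgn(\theta_1)$, and then
\begin{align*}
  \frac nh\,\E\big[f(\Exp_p(h\theta))\,\theta_1\big]\longrightarrow\frac{nL_1h}{2}\,\E|\theta_1|=\frac{c_nL_1h}{2}.
\end{align*}
So the left side of (\ref{eq:bias}) tends to the right side.
\end{proof}

\subsection{Previous Bounds for Riemannian Gradient Estimation}

\citet[Theorem 4]{whl} obtain (\ref{eq:bias}) with $n$ in place of $c_n$, by differentiating $\wt f_v^\mu$. Their statement assumes smoothness near $p$, while their proof invokes smoothness over $\M$. Theorem \ref{thm:grad} covers both settings. In the local one the step must be restricted, since the hypothesis says nothing about distant values of $f$.

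The method behind Theorem \ref{thm:grad} is that of \citet{nesterov} and \citet[Proposition 2.1]{li}. The smaller constant comes only from pairing with $e$ before taking absolute values. In $\R^n$, the divergence theorem bounds the bias by $L_1\alpha\mu\,n/(n+1)$ \citep{flaxman,feng}. Since $c_n\sim\sqrt{2n/\pi}$, Proposition \ref{prop:sharp} shows that no such dimension-free bound holds over all complete manifolds.

\section{Conclusion}

The Hessian formula of \citet{whl} is the averaged Taylor expansion of one function of one variable, whose coefficients come from the product rule. It is exact for analytic data. For smooth data it holds to every order, but need not be exact. A first order expansion along geodesics likewise gives their gradient bound, with a constant that cannot be improved.

\end{document}
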